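# SUBSAMPLING GRAPHS WITH DENSE COMMUNITIES USING RICCI CURVATURE: TIGHT WORST-CASE BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ollivier Ricci curvature has been proposed as a guide that keeps a graph sampler from getting stuck in one community, with an analysis confined to stochastic block models. We determine what this guide can achieve without a random model. Suppose that a connected graph with $n$ nodes is covered by $M$ dense communities whose members keep a fixed fraction of their edges inside. Sizes, overlaps and the placement of the other edges are arbitrary. From degrees and curvatures we construct a parameter-free random walk that visits all communities in $O(nM)$ expected steps. With high probability, $O(\varepsilon^{-2}nM\log n)$ steps collect a weighted subgraph that preserves every cut and Laplacian eigenvalue within a factor $1\pm\varepsilon$. On every connected graph of minimum degree $\delta$, the same walk has cover time $O(n^2/\delta+n\log n)$, improving the $O(n^2)$ bound known for degree-based rules. We also prove that curvature is an optimal guide of its radius. For Markov rules that read anonymous balls of radius 1, 2 or 3, with message passing allowed, the best worst-case time to reach a given community has order $n^2$, $nM$ and $M^2$, respectively. Curvature has radius 2.

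## 1 INTRODUCTION

A sampler that explores a network by following edges can stay in one community for a very long time. Its output then misses other communities, and their number $M$ is underestimated. Wu et al. (2023) proposed to steer the exploration by Ollivier Ricci (OR) curvature. Their guarantee for the resulting algorithm, ORG-sub, concerns stochastic block models (SBMs) and assumes that the sampled fraction of nodes tends to one. Its stated advantage over the random walk is an inequality without a rate. This leaves open whether curvature helps outside a random model, by how much, and whether another local statistic would help more.

**Graph subsampling by local rules.** The simple random walk can need order $n^3$ steps to reach a node. Rules that use the degrees of neighbors reduce this to $O(n^2)$ (Ikeda et al., 2009; Nonaka et al., 2010; Abdullah et al., 2015), and David & Feige (2018) proved that the minimum degree rule even has cover time $O(n^2)$. On regular graphs, however, degrees carry no information, and order $n^2$ steps can be needed with only a few communities. Faster chains can be designed from global knowledge of the graph (Olesker-Taylor & Zanetti, 2021).

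**Ollivier Ricci curvature and communities.** OR curvature (Ollivier, 2009; Lin et al., 2011) depends on degrees and on cycles of length at most five (Jost & Liu, 2014; Bhattacharya & Mukherjee, 2015). Kotharkar (2026) proves its concentration in SBMs. Rengaswami et al. (2024) give conditions under which edges between communities have nonpositive curvature, and Kolahdooz et al. (2026) use curvature to guide sparsification. The closest sampling guarantee is due to Le (2017), who samples edges by counts of common neighbors. His sample is small when curvature is bounded below by a positive constant, and he leaves the use of richer local structure open. We need no assumption on the sign of curvature.

**Curvature based subsampling without a model.** Fix $a\in(0,1/4]$. We call a set $B$ a community if each $v\in B$ has at least $a\max(d_v,|B|)$ neighbors in $B$, where $d_v$ is its degree. For connected graphs covered by $M$ communities, we prove the following, with constants depending only on $a$.

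1. One curvature-guided walk visits all communities in $O(nM)$ expected steps. On any connected graph of minimum degree $\delta$, its cover time is $O(n^2/\delta+n\log n)$ (Theorem 4.1).
2. The walk collects a spectral sparsifier in $O(\varepsilon^{-2}nM\log n)$ steps with high probability. If a spectral gap around a given threshold identifies $M$, the subsample recovers $M$ exactly (Theorem 4.2).
3. For $M\ge6$ and $n\ge4M$, the optimal worst-case time to reach a given community is $\Theta(n^2)$, $\Theta(nM)$ and $\Theta(M^2)$ for Markov rules of radius 1, 2 and at least 3 (Theorem 5.2). No rule of radius 2 improves on curvature by more than a constant factor.

Our sampler differs from ORG-sub, although it keeps a curvature gradient step. Its saving is in steps and edges. In the worst case it cannot also sample a vanishing fraction of the nodes, and neither can ORG-sub (Proposition 5.3). Proofs are in the Appendix.

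## 2 PRELIMINARIES

### 2.1 NOTATIONS AND DEFINITIONS

Throughout, $G=\langle V,E\rangle$ is simple and connected, with $n\ge2$ nodes. We write $d(x,y)$ for graph distance, $N(x)$ for the neighbors of $x$, and $u_x$ for the uniform distribution on $N(x)$. The degree matrix is $D$ and the Laplacian is $L$. For a function $\nu$ on $V$, let $\nu(S)=\sum_{v\in S}\nu(v)$. The letter $C$ denotes absolute constants.

**Definition 2.1** (Communities). A nonempty set $B\subseteq V$ is an *$a$-community* if $|N(v)\cap B|\ge a\max(d_v,|B|)$ for all $v\in B$.

With high probability, this includes the blocks of an SBM with fixed positive within-block probabilities and proportions. It also allows communities of very different sizes joined by single edges. Our main upper bounds need only a weaker property.

**Definition 2.2** (Domination). Given $\nu:V\to[0,\infty)$, put $q_y(z)=\min\{\nu(z),u_y(z)\}$. For $K\ge1$ and $\eta\in(0,1]$, the graph is *$(K,\eta)$-dominated* by $\nu$ if $\nu(V)\le K$ and $q_y(V)\ge\eta$ for every $y$.

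There are two main examples.

- A graph of minimum degree $\delta$ is $(n/\delta,1)$-dominated by $\nu\equiv1/\delta$.
- A graph covered by $a$-communities $B_1,\dots,B_M$ is $(M/a,a)$-dominated by $\nu=\sum_i\mathbf 1_{B_i}/(a|B_i|)$. Indeed, $\nu(z)\ge1/d_y$ whenever $y,z\in B_i$.

Positive symmetric edge conductances $c$ define a walk with transition probabilities $c(x,y)/c_x$, where $c_x=\sum_yc(x,y)$. Put $c_V=\sum_xc_x$ and
$$\mathcal E(f)=\sum_{xy\in E}c(x,y)(f(x)-f(y))^2.$$
The effective resistance $R(v,A)$ is the reciprocal of the minimum of $\mathcal E(f)$ subject to $f(v)=1$ and $f|_A=0$. The commute time between $u$ and $v$ equals $c_VR(u,v)$ (Aldous & Fill, 2002).

### 2.2 OLLIVIER RICCI CURVATURE OF GRAPHS

**Definition 2.3** (OR curvature). As in Wu et al. (2023), let $m_x=\frac12(\mathbf 1_x+u_x)$. The curvature of an edge $xy$ is $\kappa(x,y)=1-W(m_x,m_y)$, where $W(m_x,m_y)$ is the least expected distance under a coupling of $m_x$ and $m_y$.

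Suppose that a nonnegative measure $\xi$ on ordered pairs of adjacent nodes has marginals at most $u_x$ and $u_y$, and total mass $|\xi|$. Extend it to a coupling of $u_x$ and $u_y$. The remaining mass travels distance at most 3, so $W(m_x,m_y)\le\frac12+\frac12(3-2|\xi|)$. Thus
$$1+\kappa(x,y)\ge|\xi|.\tag{1}$$
The choice $\xi(y,z)=u_y(z)/d_x$ gives $1+\kappa(x,y)\ge1/d_x$. We may therefore define
$$r_x(y)=\frac1{d_x(1+\kappa(x,y))}\le1,\qquad r(x,y)=r_x(y)+r_y(x),\qquad \ell_x=\sum_{y\in N(x)}r_x(y).$$
We call $\ell_x$ the *load* of $x$. It is large when many edges at $x$ have curvature close to $-1$.

## 3 OLLIVIER RICCI CURVATURE AND COMMUNITY STRUCTURE

### 3.1 TWO INEQUALITIES FOR ARBITRARY GRAPHS

The first lemma shows that every cut, however thin, carries a fixed amount of the weight $r$.

**Lemma 3.1.** *For every edge $xy$ and every $f:V\to\mathbb R$,*
$$(f(x)-f(y))^2\le12\,r(x,y)\,f^{\mathsf T}Lf.\tag{2}$$
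*For every nonempty proper subset $S$ of $V$,*
$$\sum_{xy\in E:\ x\in S,\ y\notin S}r(x,y)\ge\tfrac13.\tag{3}$$

The second limits how much of this weight can meet at one node. A large load forces the neighbors to have nearly disjoint neighborhoods.

**Lemma 3.2.** *Let $\nu\ge0$, $Y\subseteq N(x)$ and $Z\subseteq V$. If $q_y(Z)\ge\beta>0$ for every $y\in Y$, then*
$$\sum_{y\in Y}r_x(y)\le\beta^{-2}\nu(Z).\tag{4}$$
*Consequently, $\sum_x\ell_x\le3n^{3/2}$ in every graph, and $\ell_x\le\eta^{-2}K$ in a $(K,\eta)$-dominated graph.*

### 3.2 THE CURVATURE WALK

Let $g_x$ be uniform on the neighbors of $x$ that have the largest load. Define
$$p_x=\frac13\Big(u_x+\frac{r_x}{\ell_x}+g_x\Big),\qquad c(x,y)=p_x(y)+p_y(x).\tag{5}$$
The three terms are a uniform step, a step with probability proportional to $1/(1+\kappa)$, and a gradient step. The *curvature walk* is the walk with conductances (5). It has $c_V=2n$ and uses no knowledge of the communities or of $\nu$.

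The following inequality is the core of the paper. It bounds the resistance from a node to the outside of a set by the $\nu$-mass of that set, regardless of how many nodes or edges the set contains.

**Theorem 3.3.** *Let $G$ be $(K,\eta)$-dominated by $\nu$, and put $C_0=10^5$. For the conductances (5), every $f:V\to[0,\infty)$ that vanishes somewhere satisfies*
$$(\max f)^2\le C_0\,\eta^{-2}\big(\nu(\{f>0\})+1\big)\,\mathcal E(f).\tag{6}$$

## 4 OR CURVATURE BASED GRAPH SUBSAMPLING

### 4.1 SUBSAMPLING ALGORITHM

The sampler runs the curvature walk and records some of the edges it crosses.

---

**Algorithm 1**

**Input:** $G$, its edge curvatures, a starting node, and $\varepsilon\in(0,1)$.

**Initialization:** Set $\Lambda=\log(2n^2)$ and $k_x=\lceil108\,\varepsilon^{-2}\ell_x\Lambda\rceil$. All edge weights start at zero.

**While** some node $v$ has made fewer than $k_v$ forward moves, do the following at the current node $x$.

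- Step 1: With probability $1/c_x$, draw $y$ from $p_x$. This is a *forward move* of $x$. Otherwise draw $y\in N(x)$ with probability proportional to $p_y(x)$.
- Step 2: If this is one of the first $k_x$ forward moves of $x$, add $\dfrac{r_x(y)}{k_x\,p_x(y)\,r(x,y)}$ to the weight of $xy$.
- Step 3: Move to $y$.

**Output:** The subgraph of edges with positive weight, and its weighted Laplacian $\tilde L$.

---

**Theorem 4.1** (Expansion to all communities). *Let $G$ be $(K,\eta)$-dominated and let $U\subseteq V$ be nonempty. From any start, the expected time for the curvature walk to visit every node of $U$ is at most*
$$C\eta^{-2}\,n\,(K+\log|U|).$$

The two examples of Section 2.1 give the following.

**Corollary 4.1.1.** *If $G$ is covered by $M$ $a$-communities, the curvature walk visits all of them in expected time at most $Ca^{-3}nM$. If $G$ has minimum degree $\delta$, its cover time is at most $C(n^2/\delta+n\log n)$.*

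### 4.2 ESTIMATING $M$

**Theorem 4.2** (Preservation of the spectrum). *On every connected graph, the output of Algorithm 1 has at most $C\varepsilon^{-2}n^{3/2}\log n$ edges, and with probability at least $1-1/n$,*
$$(1-\varepsilon)L\preceq\tilde L\preceq(1+\varepsilon)L.\tag{7}$$
*If $G$ is $(K,\eta)$-dominated, the output has at most $C\varepsilon^{-2}\eta^{-2}nK\log n$ edges. With probability at least $1-1/n$, the algorithm then stops within that many steps.*

Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $D^{-1/2}LD^{-1/2}$. Given a threshold $\lambda_*$, let $\widehat M$ count the eigenvalues of $D^{-1/2}\tilde LD^{-1/2}$ below $\lambda_*$. The Courant–Fischer formula and (7) exclude both underestimation and overestimation.

**Corollary 4.2.1.** *If $(1+\varepsilon)\lambda_M<\lambda_*\le(1-\varepsilon)\lambda_{M+1}$, then $\Pr(\widehat M=M)\ge1-1/n$.*

### 4.3 COMPUTATIONAL ANALYSIS

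Our bounds count steps and retained edges. They exclude the computation of curvature, which is one local transport problem per edge. Given the curvatures, (5) takes $O(|E|)$ arithmetic operations.

A graph covered by $M$ $a$-communities has at least $an^2/(2M)$ edges. For fixed $a$ and $\varepsilon$, the walk therefore crosses a vanishing fraction of them when $M^2\log n=o(n)$. Smaller sparsifiers can be built from globally computed resistances (Spielman & Srivastava, 2011). Theorem 4.2 shows that curvature can replace those resistances at the stated cost, and that a single walk can collect the sample.

## 5 COMPARISON WITH OTHER SAMPLERS

We compare the curvature walk with all rules that use information of the same radius. Following the approach of Angluin (1980) to anonymous networks, we express locality through coverings.

**Definition 5.1** (Radius of a rule). For $\rho\ge1$, a *$\rho$-covering* $\varphi:G\to G'$ maps the subgraph induced on the ball of radius $\rho$ around each $v$ isomorphically onto the corresponding subgraph around $\varphi(v)$. A *rule* assigns to each connected graph a transition matrix $P_G$ supported on the edges and the diagonal. It has *radius $\rho$* if
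$$P_G(x,y)=P_{G'}(\varphi(x),\varphi(y))$$
for every $\rho$-covering $\varphi$ and every edge $xy$ of $G$.

Such a rule may inspect the unlabeled $\rho$-ball of each node and then pass anonymous messages for any number of rounds. Reversibility is not required. Rules based on degrees and common neighbors have radius 1.

The curvature walk has radius 2. Indeed, distances between the supports of $m_x$ and $m_y$ are at most 3, and any shorter path between them lies in the 2-ball of $x$. Hence 2-coverings preserve curvatures, loads and (5).

Let $\mathcal G(n,M)$ be the class of connected graphs with at most $n$ nodes, given with a cover by at most $M$ $a$-communities. Let $\tau_B$ be the hitting time of $B$, and set
$$T_\rho(n,M)=\inf_{\text{rules of radius }\rho}\ \sup_{G\in\mathcal G(n,M)}\ \max_{v,i}\ \mathbb E_v\tau_{B_i}.$$

**Theorem 5.2** (Optimality). *Fix $a\in(0,1/4]$, and let $M\ge6$ and $n\ge4M$. Up to factors depending only on $a$, the following holds.*

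| Radius $\rho$ | $T_\rho(n,M)$ | Attained by |
|---|---|---|
| $1$ | $n^2$ | the minimum degree rule |
| $2$ | $nM$ | the curvature walk |
| $\ge3$ | $M^2$ | the local betweenness rule of Appendix A.7 |

*The lower bounds hold on regular graphs with a uniformly random start.*

**Corollary 5.2.1.** *For $1\le\delta<n$, every rule of radius 2 has cover time $\Omega(n^2/\delta+n\log n)$ on some connected graph with at most $n$ nodes and minimum degree at least $\delta$.*

Memory does not remove the linear dependence on $n$. Define a *curvature crawler* to be any randomized algorithm that samples nodes one at a time, each adjacent to an earlier one. For each sampled node, it learns the curvatures of the incident edges and the names, degrees and loads of the neighbors. ORG-sub is a curvature crawler.

**Proposition 5.3.** *Let $a\le1/4$, $t\ge2$ and $n=12t$. For every curvature crawler, there are a graph in $\mathcal G(n,6)$ and a starting node such that, with probability at least $2/3$, the first $n/12$ sampled nodes miss three of the six communities.*

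## 6 CONCLUSION

For graphs covered by dense communities, OR curvature lowers the worst-case exploration time from order $n^2$ to order $nM$, and no Markov rule of radius 2 does better. The same walk collects a subgraph that preserves the whole spectrum. For Markov rules, a time independent of $n$ becomes possible exactly at radius 3, where cycles of length six are first visible. On graphs of bounded degree our bound is of order $n^2$, as for degree-based rules. Tight bounds for sparse communities remain open.

## REFERENCES

Abdullah, M. A., Cooper, C. & Draief, M. (2015). Speeding up cover time of sparse graphs using local knowledge. *IWOCA*.

Aldous, D. & Fill, J. (2002). *Reversible Markov Chains and Random Walks on Graphs*.

Angluin, D. (1980). Local and global properties in networks of processors. *STOC*.

Benczúr, A. & Karger, D. (1996). Approximating s-t minimum cuts in $\tilde O(n^2)$ time. *STOC*.

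Bhattacharya, B. & Mukherjee, S. (2015). Exact and asymptotic results on coarse Ricci curvature of graphs. *Discrete Math.* 338.

David, R. & Feige, U. (2018). Random walks with the minimum degree local rule have $O(n^2)$ cover time. *SIAM J. Comput.* 47.

Ding, J., Lee, J. R. & Peres, Y. (2012). Cover times, blanket times, and majorizing measures. *Ann. of Math.* 175.

Girvan, M. & Newman, M. (2002). Community structure in social and biological networks. *PNAS* 99.

Ikeda, S., Kubo, I. & Yamashita, M. (2009). The hitting and cover times of random walks on finite graphs using local degree information. *Theoret. Comput. Sci.* 410.

Jost, J. & Liu, S. (2014). Ollivier's Ricci curvature, local clustering and curvature-dimension inequalities on graphs. *Discrete Comput. Geom.* 51.

Kolahdooz, A., Garcia, J. J. & Percival, S. (2026). Curvature-guided sparsification for graphs with community structure. arXiv:2610.38708.

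Kotharkar, V. (2026). LLY Ricci reweighting in stochastic block models. arXiv:2603.11060.

Le, C. M. (2017). Edge sampling using network local information. arXiv:1710.04772.

Lin, Y., Lu, L. & Yau, S.-T. (2011). Ricci curvature of graphs. *Tohoku Math. J.* 63.

Nonaka, Y., Ono, H., Sadakane, K. & Yamashita, M. (2010). The hitting and cover times of Metropolis walks. *Theoret. Comput. Sci.* 411.

Olesker-Taylor, S. & Zanetti, L. (2021). Geometric bounds on the fastest mixing Markov chain. arXiv:2111.05816.

Ollivier, Y. (2009). Ricci curvature of Markov chains on metric spaces. *J. Funct. Anal.* 256.

Rengaswami, S., Bourni, T. & Maroulas, V. (2024). On the relation between graph Ricci curvature and community structure. arXiv:2407.06197.

Spielman, D. & Srivastava, N. (2011). Graph sparsification by effective resistances. *SIAM J. Comput.* 40.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

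Wu, S., Cheng, H., Cai, J., Ma, P. & Zhong, W. (2023). Subsampling in large graphs using Ricci curvature. *ICLR*.

# Appendix

## A PROOF DETAILS

### A.1 PROOF OF LEMMA 3.1

Let $(X,Y)$ be an optimal coupling of $m_x$ and $m_y$, and put
$$\Delta=d(x,X)+1+d(y,Y)-d(X,Y)\in\{0,1,2,3\}.$$
Then $\mathbb E\Delta=2-W(m_x,m_y)=1+\kappa(x,y)$, so $\Pr(\Delta>0)\ge(1+\kappa(x,y))/3$.

On the event $\Delta>0$ we have $d(X,Y)\le d(x,X)+d(y,Y)$. Walk from $x$ to $X$, along a shortest path to $Y$, and on to $y$. This takes at most four steps.

We claim that every edge $e$ of this walk has $X\in e\setminus\{x\}$ or $Y\in e\setminus\{y\}$. If $X\ne x$ and $Y\ne y$, this holds because $d(X,Y)\le2$. If $X=x$, then $Y\ne y$ and $d(x,Y)\le1$, so every edge of the walk contains $Y$. The case $Y=y$ is symmetric.

For a fixed edge $e$, the event in the claim has probability at most $1/d_x+1/d_y$. Condition on $\Delta>0$ and erase loops. We obtain a random path from $x$ to $y$, of length at most four, that contains each edge with probability at most $3r(x,y)$.

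Applying Cauchy–Schwarz along the path and taking expectations gives (2). If $xy$ belongs to a cut with $k$ edges, the path must use one of them, so $1\le3k\,r(x,y)$. Summing over the cut gives (3). This last step parallels the use of inverse connectivities by Benczúr & Karger (1996). $\square$

### A.2 PROOF OF LEMMA 3.2

Let $Q=\sum_{y\in Y}q_y$, and remove from $Z$ the nodes where $Q=0$. Then $\nu>0$ on $Z$. Fix $y\in Y$ and define
$$\xi(w,z)=\frac{q_w(z)\,q_y(z)}{d_x\,\nu(z)},\qquad w\in Y,\ z\in Z.$$
This measure is supported on adjacent pairs. Since $q_w\le\nu$, it satisfies $\xi(w,z)\le u_x(w)u_y(z)$. Hence (1) gives
$$\frac1{r_x(y)}\ge\sum_{z\in Z}q_y(z)\frac{Q(z)}{\nu(z)}.$$
By Cauchy–Schwarz,
$$\beta^2\le q_y(Z)^2\le\frac1{r_x(y)}\sum_{z\in Z}q_y(z)\frac{\nu(z)}{Q(z)}.$$
Multiplying by $r_x(y)$ and summing over $y\in Y$ proves (4). The choice $Y=N(x)$, $Z=V$ gives $\ell_x\le\eta^{-2}K$.

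Finally, $\sum_x\ell_x=\sum_{xy\in E}r(x,y)$. At most $n^{3/2}$ edges have an endpoint of degree below $\sqrt n$, and each contributes at most 2. For the other edges, apply (4) at each $x$ with $\nu\equiv n^{-1/2}$, $Y=\{y\in N(x):d_y\ge\sqrt n\}$, $Z=V$ and $\beta=1$. They contribute at most $n^{3/2}$ in total. $\square$

### A.3 PROOF OF THEOREM 3.3

Normalize $\max f=1$. Put $S=\{f>0\}$, $m=\nu(S)+1$ and $\mathcal E=\mathcal E(f)$. Suppose for a contradiction that
$$m\,\mathcal E<\eta^2/C_0.\tag{8}$$

**Close neighbors.** Define
$$\mathcal E_x=\sum_yp_x(y)(f(y)-f(x))^2,\qquad\sigma_x=\sqrt{6\mathcal E_x/\eta}.$$
Then $\sum_x\mathcal E_x=\mathcal E$, and (8) gives $\sigma_x<1/2$. Call $y\in N(x)$ *close to $x$* if $|f(y)-f(x)|\le\sigma_x$.

Each of $u_x$, $r_x/\ell_x$ and $g_x$ is at most $3p_x$. By Markov's inequality, each gives mass at most $\eta/2$ to the neighbors that are not close. As $q_x\le u_x$ and $q_x(V)\ge\eta$, the set $Y_x$ of close neighbors satisfies
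$$\nu(Y_x)\ge q_x(Y_x)\ge\eta/2,\qquad r_x(Y_x)\ge\ell_x/2,\qquad g_x(Y_x)>0.\tag{9}$$

**Good levels.** For $\theta\in(1/2,1)$ and $t>0$, let $S_t=\{v\in S:|f(v)-\theta|\le t\}$. Call $\theta$ *good* if it is not a value of $f$ and
$$\nu(S_t)\le32\,t\,m,\qquad\sum_{v\in S_t}\mathcal E_v\le32\,t\,\mathcal E\qquad\text{for all }t>0.\tag{10}$$
We use the Hardy–Littlewood maximal inequality on the line. For a finite measure $\omega$ and $s>0$, the set of $\theta$ such that $\omega([\theta-t,\theta+t])>st$ for some $t>0$ has length at most $4\omega(\mathbb R)/s$. So each condition in (10) fails on a set of length at most $1/8$, and the good levels have total length at least $1/4$.

Fix a good $\theta$. For a node $v$ with $f(v)>\theta$, write $t_v=f(v)-\theta$.

**Step 1: $\sigma_v<t_v$ whenever $f(v)>\theta$.** Suppose that $\sigma_v\ge t_v$. Since $\sigma_v<1/2<f(v)$, the close neighbors of $v$ lie in $S$, and hence in $S_{2\sigma_v}$. Also $v\in S_{\sigma_v}$. By (9) and (10),
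$$\eta/2\le64\,\sigma_vm,\qquad\eta\sigma_v^2/6=\mathcal E_v\le32\,\sigma_v\mathcal E.$$
These imply $\eta^2\le24576\,m\mathcal E$, contrary to (8).

It follows that every $y\in Y_v$ has $f(y)>\theta$ and $t_y\le2t_v$.

**Step 2: bounding the loads.** Let $f(x)>\theta$. Applying Step 1 twice shows that $Y_y\subseteq S_{4t_x}$ for all $y\in Y_x$. Lemma 3.2, with $Y=Y_x$, $Z=S_{4t_x}$ and $\beta=\eta/2$, gives
$$\ell_x\le2r_x(Y_x)\le8\eta^{-2}\nu(S_{4t_x})\le1024\,\eta^{-2}m\,t_x.$$
By (9), some neighbor $y^*$ of largest load is close to $x$. The bound just proved applies to $y^*$, and $t_{y^*}\le2t_x$. Therefore
$$\ell_y\le2048\,\eta^{-2}m\,t_x\qquad\text{for all }y\in N(x)\cup\{x\}.$$

**Step 3: integrating over cuts.** If $xy$ is an edge with $f(y)<\theta<f(x)$, then
$$r(x,y)\le3\ell_xp_x(y)+3\ell_yp_y(x)\le6144\,\eta^{-2}m\,(f(x)-f(y))\,c(x,y).$$
The set $\{f>\theta\}$ is nonempty and proper, so (3) yields
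$$\frac13\le6144\,\eta^{-2}m\sum_{xy\in E:\ f(y)<\theta<f(x)}(f(x)-f(y))\,c(x,y).$$
Integrate over the good levels. Each edge appears for a set of levels of length at most $|f(x)-f(y)|$. Hence $1/12\le6144\,\eta^{-2}m\mathcal E$. Since $12\cdot6144<C_0$, this contradicts (8). $\square$

### A.4 PROOF OF THEOREM 4.1

Theorem 3.3 gives $R(u,v)\le2C_0\eta^{-2}K$. As $c_V=2n$,
$$\max_{u,v}\mathbb E_u\tau_v\le4C_0\eta^{-2}nK.\tag{11}$$
We may thus assume that $|U|\ge2$ and that the walk starts at some $v_1\in U$.

**Removing one node.** Let $A\subseteq V$ have $j\ge2$ elements. For $v\in A$, let $f_v$ equal 1 at $v$, vanish on $A\setminus\{v\}$, and be harmonic elsewhere. These functions are nonnegative and sum to 1, so the sets $\{f_v>1/2\}$ are disjoint. One of them has $\nu$-mass at most $K/j$. For that $v$, apply (6) to $(2f_v-1)_+$, whose energy is at most $4/R(v,A\setminus\{v\})$. This gives
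$$R(v,A\setminus\{v\})\le4C_0\eta^{-2}(K+j)/j.\tag{12}$$

**A greedy ordering.** Order $U$ so that each $v_k$ maximizes $R_k=R(v_k,\{v_1,\dots,v_{k-1}\})$ among the remaining nodes. The sequence $R_k$ is nonincreasing.

Let $\mathcal D(A)$ be the determinant of the weighted Laplacian with the rows and columns of $A$ deleted. Cramer's rule gives $R(v,A)=\mathcal D(A\cup\{v\})/\mathcal D(A)$, so
$$R_2\cdots R_k=\mathcal D(\{v_1,\dots,v_k\})/\mathcal D(\{v_1\}).$$
By the matrix-tree theorem, the denominator does not depend on $v_1$. The product of successive resistances is therefore the same for every ordering of these $k$ nodes. Build another ordering from last to first by repeatedly removing a node that satisfies (12). We obtain
$$R_k^{k-1}\le R_2\cdots R_k\le\frac{\big(4C_0\eta^{-2}(K+k)\big)^{k-1}}{k!}.$$
Since $(k!)^{1/(k-1)}\ge k/e$,
$$R_k\le C\eta^{-2}(K/k+1).\tag{13}$$

**The Gaussian free field.** Let $\Phi$ be the centered Gaussian field with $\Phi_{v_1}=0$ and $\mathbb E(\Phi_u-\Phi_v)^2=R(u,v)$. Given its values on a set $A\ni v_1$, its conditional mean is their harmonic extension, and the conditional variance at $v\notin A$ is $R(v,A)$.

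Let $A_j$ consist of the first $\min(2^j,|U|)$ nodes, and put $h_j=\mathbb E[\Phi\mid\Phi|_{A_j}]$. Thus $h_0=0$. Let $j_*$ be the first index with $2^{j_*}\ge\min(K,|U|)$.

For $j<j_*$, the difference $h_{j+1}-h_j$ is harmonic outside $A_{j+1}$, so its maximum is attained on $A_{j+1}$. There it equals $\Phi-h_j$, which has variance at most $C\eta^{-2}K2^{-j}$ by (13). On $U$, the remainder $\Phi-h_{j_*}$ has variance at most $C\eta^{-2}$. The expected maximum of $k$ centered Gaussians with variances at most $s^2$ is at most $s\sqrt{2\log k}$. Hence
$$\mathbb E\max_U\Phi\le C\eta^{-1}\Big(\sum_{j\ge0}\sqrt{K2^{-j}(j+1)}+\sqrt{\log|U|}\Big)\le C\eta^{-1}\sqrt{K+\log|U|}.$$

Ding, Lee & Peres (2012) prove that the cover time of any finite network is at most $C$ times its total conductance times the squared expected maximum of its free field. Apply this to the walk observed only on $U$. That chain has node weights $c_u$, total conductance $c_U=\sum_{u\in U}c_u$, and the same effective resistances as the full network. So it covers $U$ and returns to $v_1$ in expected time at most $Cc_U(\mathbb E\max_U\Phi)^2$.

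Up to a stopping time at which a walk is back at its start, expected visit counts are proportional to the stationary measure (Aldous & Fill, 2002, Chapter 2). The full walk therefore takes $c_V/c_U$ times as long in expectation. Since $c_V=2n$, the theorem follows. $\square$

### A.5 PROOF OF THEOREM 4.2

The output has at most $\sum_xk_x$ edges, so both size bounds follow from Lemma 3.2.

**Spectral approximation.** We follow Spielman & Srivastava (2011). The destinations of forward moves can be drawn in advance, independently, with law $p_x$ at each $x$. The expected weight of an edge $xy$ is $(r_x(y)+r_y(x))/r(x,y)=1$, so $\mathbb E\tilde L=L$.

Each recorded move adds weight at most $3\ell_x/(k_xr(x,y))$. Work on the orthogonal complement of the constants. By (2), the contribution of this move to $L^{-1/2}\tilde LL^{-1/2}$ has norm at most $36\ell_x/k_x\le\varepsilon^2/(3\Lambda)$.

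We use the matrix Chernoff inequality (Tropp, 2012). Suppose that independent positive semidefinite matrices of dimension at most $n$ have norms at most $\beta$ and expected sum $I$. Then their sum is within $\varepsilon$ of $I$ in norm, except with probability $2n\,e^{-\varepsilon^2/(3\beta)}$. Here that probability is at most $2n\,e^{-\Lambda}=1/n$, which proves (7).

**Number of steps.** Let the walk run forever, and fix $x$. Let $\tau$ count the steps up to and including the first forward move of $x$. Such moves have long-run frequency $(c_x/2n)(1/c_x)=1/(2n)$. The gaps between them are independent copies of $\tau$ started from $p_x$, and so have mean $2n$. Each gap includes a visit to $x$, so $\mathbb E_x\tau\le2n$. By (11),
$$b:=\max_v\mathbb E_v\tau\le C\eta^{-2}nK.$$

The inequality $\tau^j\le j\sum_{i=0}^{\tau-1}(\tau-i)^{j-1}$ and the Markov property give Kac's moment bound $\mathbb E_v\tau^j\le j!\,b^{j-1}\mathbb E_v\tau$. It follows that
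$$\mathbb E_ve^{\tau/(2b)}\le1+\mathbb E_v\tau/b.$$
If $T_x$ is the time of the $k_x$-th forward move of $x$, then $\mathbb Ee^{T_x/(2b)}\le2e^{2nk_x/b}$. Markov's inequality gives
$$\Pr(T_x>4nk_x+2b\Lambda)\le2e^{-\Lambda}=n^{-2}.$$
A union bound over $x$, together with $\ell_x\le\eta^{-2}K$, finishes the proof. $\square$

### A.6 LOWER BOUNDS IN SECTION 5

**A test function bound.** Let $P$ be a symmetric transition matrix, and let $\mathcal E_P$ be the energy with conductances $P(x,y)$. If $f$ vanishes on $B$, then from a uniform start
$$\mathbb E\tau_B\ge\frac{f(V)^2}{|V|\,\mathcal E_P(f)}.\tag{14}$$
To see this, we may assume that $h(v)=\mathbb E_v\tau_B$ is finite. Since $(I-P)h=1$ outside $B$, the associated bilinear form satisfies $\mathcal E_P(h,f)=f(V)$ and $\mathcal E_P(h)=h(V)$. Now apply Cauchy–Schwarz.

**The base graphs.** For $k\ge3$ and $t\ge2$, let $H_{k,t}$ have layers $V_1,\dots,V_{2k}$ of size $t$, indexed cyclically. Join $V_{2i-1}$ completely to $V_{2i}$, and call their union a *block*. Join $V_{2i}$ to $V_{2i+1}$ by a perfect matching. The graph is bipartite and $(t+1)$-regular.

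Rotations by two layers, reflection, and simultaneous permutations of two matched layers are automorphisms. Together they act transitively on directed block edges and on directed matching edges. Automorphisms are $\rho$-coverings for all $\rho$. A rule of any radius therefore gives a symmetric matrix $P$ on $H_{k,t}$, whose value on block edges is at most $1/t$.

**Hiding a bottleneck.** Choose an edge $e_0=xy$ of $H_{3,t}$ and an even number $J\ge2$. Take $J$ copies of $H_{3,t}-e_0$, indexed modulo $J$. Join $x$ in copy $j$ to $y$ in copy $j+1$. The resulting graph $G$ is connected and $(t+1)$-regular. Its $3J$ blocks are $\frac14$-communities, since each node has at least $t-1$ neighbors in its block of size $2t$.

We claim that the projection $G\to H_{3,t}$ is a $\rho$-covering if $e_0$ lies on no cycle of length at most $2\rho+1$. In an induced $\rho$-ball of $H_{3,t}$, the fundamental cycles of a breadth-first tree have length at most $2\rho+1$, so they avoid $e_0$. Every closed walk in the ball therefore crosses $e_0$ equally often in both directions. Hence the ball lifts isomorphically through each preimage of its center. Edges lift uniquely, so this lift is the entire induced $\rho$-ball in $G$, which proves the claim.

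For $\rho=1$, take $e_0$ to be a block edge; there are no triangles. For $\rho=2$, take a matching edge, say from $V_2$ to $V_3$. There are no odd cycles, and a 4-cycle through $e_0$ would need an edge from $V_1$ to $V_4$. So the claim applies in both cases, and the transition matrix on $G$ is the lift of $P$.

Let $B$ be a block of copy 0, and let $f(v)$ be the cyclic distance from the copy containing $v$ to copy 0. Then $|V|=6tJ$, $f(V)=|V|J/4$ and $\mathcal E_P(f)=JP(e_0)$. By (14),
$$\mathbb E\tau_B\ge\frac{3tJ^2}{8P(e_0)}\ge\begin{cases}\frac38t^2J^2,&\rho=1,\\[2pt]\frac38tJ^2,&\rho=2.\end{cases}\tag{15}$$

*Lower bounds in Theorem 5.2.* For $\rho=1,2$, take $J=2\lfloor M/6\rfloor$ and $t=\lfloor n/(2M)\rfloor$ in (15). For $\rho\ge3$, use $H_{M,t}$ with the same $t$, and let $f$ be the cyclic distance to the target block, counted in blocks. Then $f(V)\ge|V|M/5$ and $\mathcal E_P(f)\le|V|/2$, so (14) gives $\mathbb E\tau_B\ge2M^2/25$. $\square$

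*Proof of Corollary 5.2.1.* On the complete graph, symmetry forces every rule to be a simple random walk, possibly with holding. Its cover time is $\Omega(n\log n)$. Put $t=\max(\delta,2)$. If $n<12t$, this already suffices. Otherwise, (15) with $J=2\lfloor n/(12t)\rfloor$ also gives $\Omega(n^2/\delta)$. $\square$

*Proof of Proposition 5.3.* Take $J=2$, and choose $e_0$ uniformly among the $3t$ matching edges. Name the nodes of copy 0 as in $H_{3,t}$, and start at a fixed one of them. Until it samples an endpoint of $e_0$, the crawler stays in copy 0 and receives exactly the answers it would receive on $H_{3,t}$. Each node lies on one matching edge, so the first $t$ sampled nodes include such an endpoint with probability at most $1/3$. The same bound holds for some fixed choice of $e_0$. $\square$

### A.7 UPPER BOUNDS IN THEOREM 5.2

For $\rho=1$, the conductances $1/\min(d_x,d_y)$ give cover time at most $18n^2$ (David & Feige, 2018). For $\rho=2$, use Corollary 4.1.1. It remains to construct a rule of radius 3, which then has every larger radius too. Ours is a local, weighted version of edge betweenness (Girvan & Newman, 2002).

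**The rule.** Let $\mu(v)=1/d_v$ and $\bar\mu=\mu(V)\ge1$. Let $w(z,z')$ count the walks of length three from $z$ to $z'$, and put $\Gamma(z)=\{z':w(z,z')>0\}$. Give each such walk $\gamma$ the weight
$$\omega(\gamma)=\frac{\mu(z)\mu(z')}{w(z,z')\,\mu(\Gamma(z))}.$$
The walks starting at $z$ have total weight $\mu(z)$. Let $c^0(e)$ and $\psi(v)$ be the total weights of the walks through an edge $e$ and a node $v$, counted with multiplicity. Then $\psi\ge\mu$, $\psi(V)=4\bar\mu$ and $c^0_v\le2\psi(v)$. Use the conductances $c=c^0+c^1$, where
$$c^1(v,z)=\psi(v)\psi(z)\Big(\frac1{\psi(N(v))}+\frac1{\psi(N(z))}\Big).$$
Their total is $c_V=2(3\bar\mu+4\bar\mu)=14\bar\mu$. A 3-covering preserves $\omega$, and walks lift uniquely through it. Hence the rule has radius 3.

**The hitting time.** Let $B_1\ne V$ be the target. Put $h(v)=\mathbb E_v\tau_{B_1}$ and $\mathcal E=\mathcal E(h)$, for these new conductances. For $v\in B_i$ we have $a|B_i|\le d_v\le|B_i|/a$, so $\bar\mu\le M/a$.

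Assign each $x$ to a community containing it, choosing $B_1$ whenever possible. Let $N'(x)$ be the set of neighbors of $x$ in that community. Then $\mu(N'(x))\ge a^2$. Let $\bar h(x)$ be the $\mu$-average of $h$ on $N'(x)$, so that $\bar h=0$ on $B_1$. Define
$$F(z)=\sum_{\gamma\text{ starting at }z}\omega(\gamma)\big(\max_\gamma h-\min_\gamma h\big)^2.$$
Cauchy–Schwarz gives $F(V)\le3\mathcal E$, and the definition of $\omega$ gives
$$\sum_{z'\in\Gamma(z)}\mu(z)\mu(z')(h(z)-h(z'))^2\le\mu(\Gamma(z))F(z).\tag{16}$$

If $xy$ is an edge and $z\in N'(x)$, then $N'(y)\subseteq\Gamma(z)$, and $\Gamma(z)$ lies within distance 4 of $x$. By Jensen's inequality and (16),
$$(\bar h(x)-\bar h(y))^2\le a^{-4}\,\mu(\{v:d(v,x)\le4\})\,F(N(x)).$$
Along a shortest path, each node of $G$ lies in at most nine of these balls and at most three of these neighborhoods. Apply Cauchy–Schwarz along a shortest path to $B_1$. With $\Theta=a^{-2}\sqrt{\bar\mu\mathcal E}$, this gives $\bar h\le9\Theta$ everywhere.

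Since $N'(z)\subseteq\Gamma(z)$, (16) also gives
$$\mu(z)(h(z)-\bar h(z))^2\le a^{-2}\bar\mu F(z).$$
Put $\phi=(h-9\Theta)_+$. Comparing each of the four nodes of a walk with its starting node, we obtain
$$\sum_v\psi(v)\phi(v)^2\le8\sum_z\mu(z)\phi(z)^2+8F(V)\le48\,a^{-2}\bar\mu\,\mathcal E.$$
Consequently, under any probability distribution bounded by $2a^{-2}\psi$, the mean of $h$ is at most $9\Theta+\sqrt{96}\,\Theta\le19\Theta$.

At every node $v$ we have $c^1_v\ge\psi(v)$, so the walk uses $c^1$ with probability at least $1/3$. Given that it does, the law of its next position is at most $2a^{-2}\psi$, because $\psi(N(z))\ge a^2$ for all $z$. At a node where $h$ attains its maximum $h_*$, conditioning on the first step therefore gives
$$h_*\le3+19\Theta.$$
Finally, $\mathcal E=\sum_vc_vh(v)\le14\bar\mu h_*$, so $\Theta\le a^{-2}\bar\mu\sqrt{14h_*}$. It follows that $h_*\le Ca^{-4}\bar\mu^2\le Ca^{-6}M^2$. $\square$
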